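# RECONSTRUCTION WITH WHITE NOISE: A CHARACTERIZATION OF FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative periodic image of unit mass in $n$ dimensions is blurred by a mask whose Fourier coefficients have exact order $|k|^{-\beta}$, observed in Gaussian white noise, and restored by penalized least squares. For $n-2\beta<4$ we determine which of the convex penalties $\int|\nabla u|^2/M(u)\,dx$ remain consistent when the pixel grid may be arbitrarily fine. If $n-2\beta<2$, all of them do. If $2\le n-2\beta<4$, which includes denoising in two and three dimensions, only the Fisher information (of $u$ plus a constant) and the Dirichlet integral do. The others fail for every choice of the penalty constant, even a data dependent one. Pure entropy penalties fail as soon as $n>2\beta$. For $n-2\beta<4$ and all sufficiently fine grids, Fisher restoration attains the minimax rate over images with bounded Fisher information and bounded $\mathcal L^2$ norm. In a weighted quadratic loss it beats every linear filter by a power of the noise level if $\beta>0$ or $n=3$.

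**Key words.** inverse problems, image restoration, Fisher information, white noise, discretization invariance, minimax rates, random Schrödinger operators

**AMS subject classifications.** Primary, 62G20, 65J20; Secondary, 49N45, 60H25

## 1. Introduction.

This paper is about the choice of the performance index in variational image restoration. An image is a probability density $u^\dagger$ on the torus $\Omega=\mathbb R^n/\mathbb Z^n$. It is recorded on a grid of $m$ pixels as

$$y_j=(q*u^\dagger)(x_j)+\sigma\xi_j,\qquad j=1,\dots,m,\tag{1.1}$$

where $q$ is a known mask and the $\xi_j$ are independent standard normal variables. It is restored by minimizing

$$\frac1{2m}\sum_{j=1}^m\big((q*u)(x_j)-y_j\big)^2+\alpha\,\mathcal I(u)\tag{1.2}$$

over all densities $u$.

Noll [19], continuing [2], treated the Fisher information $\mathcal I(u)=\int|\nabla u|^2/u\,dx$, whose use as a penalty goes back to Good and Gaskins [10]. He reduced the restoration to an eigenvalue optimization problem and analyzed its finite element approximation for a fixed set of data. He also compared it experimentally with entropies, with the Dirichlet integral, and with a linear filter. That work does not decide whether there is a reason of principle to prefer Fisher information, how accurate the restoration is, or how $\alpha$ should be chosen. We take up these questions in the following setting.

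*Example* 1.1 (indices). The isotropic, translation invariant indices which are quadratic in the gradient have the form

$$\mathcal I_M(u)=\int_\Omega\frac{|\nabla u(x)|^2}{M(u(x))}\,dx.\tag{1.3}$$

The integrand is convex precisely when the positive function $M$ is concave. As in [4], we call $M$ the *mobility*. The mobilities $M(t)=t^\theta$, $0\le\theta\le1$, join the Dirichlet integral to the Fisher information. We also allow an entropy $\int\Phi(u)\,dx$ with strictly convex $\Phi$ to be added to (1.3) or used in its place. The choices $t\log t$ and $-\log t$ give the Boltzmann–Shannon and Burg entropies. □

*Example* 1.2 (masks). We assume that the Fourier coefficients of $q$ have exact order $|k|^{-\beta}$, $\beta\ge0$, up to the frequency limit of the grid, and vanish beyond it. Denoising has $\beta=0$, and so has the removal of a weak halo around a sharp image. The relevant parameter will be

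$$d=n-2\beta .$$

For $n\le3$ we always have $d<4$. □

*Example* 1.3 (refining the detector). The amount of noise in (1.1) is measured by the intensity $\varepsilon=\sigma/\sqrt m$. If the pixels are subdivided while the total exposure is kept fixed, then $m$ grows and $\varepsilon$ stays the same. No information is lost in this way. A restoration method should therefore be accurate for small $\varepsilon$, however large $m$ is. This requirement is related to the discretization invariance of Lassas and Siltanen [16]. □

Our main result, Theorem 5.4, is that *for $2\le d<4$ the index (1.3) meets this requirement if and only if $M$ is affine*, while for $d<2$ every concave $M$ meets it. Thus, in denoising a planar image, $\int|\nabla u|^2/u^\theta\,dx$ is consistent for $\theta=0$ and $\theta=1$, and for no value in between. The failure cannot be repaired by any choice of $\alpha$, or by adding an entropy. Entropies alone fail for all $d>0$ (Theorem 3.2).

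For $d<4$ and fine enough grids, Fisher restoration with an explicit $\alpha$ has error of order $\varepsilon^{2/(2+2\beta+n)}$, with no logarithmic loss (Theorem 5.3). This is the minimax rate over images with bounded Fisher information and bounded $\mathcal L^2$ norm (Proposition 6.1). In the weighted quadratic loss of section 5, no linear filter reaches this rate if $\beta>0$ or $n=3$ (Theorem 6.2).

The eigenvalue formulation of [19] suggests an informal explanation. The square root of the Fisher restoration is the ground state of a Schrödinger operator whose potential contains the noise. For $d\ge2$ the ground state energy diverges as $m\to\infty$, but a shift of the energy does not affect the state. For a general mobility, rapid oscillations of $u$ which follow the noise lower (1.2) by about

$$\frac{\Lambda}{4\alpha}\int_\Omega M(u)\,dx,\qquad\text{where }\Lambda\to\infty\text{ as }m\to\infty .$$

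This term is constant on densities exactly when $M$ is affine. Otherwise it overwhelms the data.

Let us comment on earlier work. Quadratic penalties with white noise are treated in [14]. Convex nonquadratic penalties are treated by Burger, Helin, and Kekkonen [3], and optimal rates for Besov penalties are obtained by Weidling, Sprung, and Hohage [22]. These analyses pair the back-projected noise with the space on which the penalty is finite. For (1.3) this is possible only if $d<2$.

Schrödinger operators with potentials as rough as ours have been constructed, after subtraction of a divergent constant, in [1, 15], and in the whole subcritical range in [18, 7]. A related nonlinear ground state problem is studied in [23]. It is also known that equations in which the noise enters nonlinearly require counterterms depending on the solution [11]. These papers do not deal with estimation, and we do not use their results. We do borrow the exponential change of variables of [12, 18]. We also borrow the combination of a variance inequality with elliptic regularity from Gloria and Otto [9]; see [17] for variance inequalities in singular equations. For other image classes, the gain of nonlinear over linear methods is a theme of [5, 6].

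Our results are confined to periodic images, Gaussian noise, and masks without spectral zeros in the observed band. Total variation and indices of higher order are not part of the classification. The negative results are asymptotic in $m$, and for $d=2$ the divergence of $\Lambda$ is only logarithmic.

Section 2 fixes the model, and section 3 proves the negative results. Section 4 contains the probabilistic estimate behind the positive results, which are proved in section 5. Section 6 gives the lower bounds.

## 2. The restoration program.

We write $\|\cdot\|_r$ for the norm of $\mathcal L^r(\Omega)$ and omit the subscript when $r=2$. For $k\in\mathbb Z^n$ let $|k|=\max_i|k_i|$ and $e_k(x)=e^{2\pi ik\cdot x}$. Let $H_N$ be the space of real trigonometric polynomials with frequencies $|k|\le N$. The blurring operator is

$$Au=\sum_{|k|\le N}q_k\hat u(k)e_k,\qquad c_q(1+|k|)^{-\beta}\le|q_k|\le C_q(1+|k|)^{-\beta},\tag{2.1}$$

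with $q_0=1$ and $q_{-k}=\overline{q_k}$. On the regular grid with $m=(2N+1)^n$ nodes, trigonometric interpolation turns (1.1) into

$$Y=Au^\dagger+\varepsilon\xi,$$

where $\xi$ is a standard Gaussian vector in $H_N\subset\mathcal L^2(\Omega)$. The first term of (1.2) becomes $\frac12\|Au-Y\|^2$.

Let $M:(0,\infty)\to(0,\infty)$ be concave and normalized by $M(1)=1$. Let $\Phi:(0,\infty)\to\mathbb R$ be strictly convex. Both are extended to $0$ by their limits. We define $\mathcal I=\mathcal I_M$ by (1.3) on $W^{1,1}(\Omega)$, with $0/0=0$, and as $+\infty$ elsewhere. For $\alpha,\tau\ge0$ the program is

$$\text{(P)}\qquad\begin{array}{ll}\text{minimize}&\frac12\|Au-Y\|^2+\alpha\,\mathcal I(u)+\tau\int_\Omega\Phi(u)\,dx\\[2pt] \text{subject to}&u\ge0,\quad\int_\Omega u\,dx=1.\end{array}$$

A term with weight zero is omitted. Let $V$ be $\varepsilon A^*\xi$ with its mean value removed. Up to a constant, the objective of (P) is

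$$F(u)=\tfrac12\|A(u-u^\dagger)\|^2-\langle V,u\rangle+\alpha\,\mathcal I(u)+\tau\int\Phi(u).\tag{2.2}$$

Concavity and positivity give

$$\min(1,t)\le M(t)\le\max(1,t).\tag{2.3}$$

For a density $u$, Jensen's inequality gives $\int M(u)\le1$, and hence $\|\nabla u\|_1^2\le\mathcal I(u)$. If $\alpha>0$ and $\tau=0$, then $\sqrt{1+u}$ is bounded in $W^{1,2}$ along a minimizing sequence, and the direct method yields a solution of (P). All our statements apply to every solution $\bar u$.

We use two classical facts about a locally Lipschitz function $X$ of a standard Gaussian vector, with gradient $DX$; see [20]. First, for $t\ge2$ and integrable $X$,

$$\mathbb E|X-\mathbb EX|^t\le C_t\,\mathbb E|DX|^t.\tag{2.4}$$

Second, if $|DX|\le\lambda$ almost everywhere, then

$$\mathbb P(X>\mathbb EX+s)\le e^{-cs^2/\lambda^2}\qquad(s>0).\tag{2.5}$$

The constants do not depend on the dimension. Throughout the paper, $c$ and $C$ are positive constants which never depend on $\varepsilon$, $N$, $\alpha$, or $\tau$.

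## 3. Nonaffine mobilities and entropies.

We begin with a law of large numbers.

LEMMA 3.1. *Let $Z$ be a stationary centered Gaussian trigonometric polynomial with unit variance and covariance function $\varrho$. Let $a\in\mathcal L^\infty(\Omega)$, and let $g$ be square integrable for the standard normal law. Then*

$$\operatorname{Var}\int a\,g(Z)\,dx\le\|a\|_\infty^2\,\operatorname{Var}g(Z(0))\,\big(\max_k\hat\varrho(k)\big)^{1/2}.$$

*Proof.* The Hermite expansion of $g$ shows that the covariance of $g(Z(x))$ and $g(Z(y))$ is at most $|\varrho(x-y)|\operatorname{Var}g(Z(0))$ in absolute value. The $\hat\varrho(k)$ are nonnegative and sum to one, so $\|\varrho\|_1^2\le\sum\hat\varrho(k)^2\le\max\hat\varrho(k)$. □

THEOREM 3.2. *Let $1<r<\infty$, and let $u^\dagger$ be a density which is bounded above and away from zero.*

1. *Suppose that $d\ge2$ and $\int M(u^\dagger)<1$. Then there is $\delta>0$ such that, for every fixed $\varepsilon>0$, the following holds with probability tending to one as $N\to\infty$. For all $\alpha,\tau\ge0$, every solution of* (P) *satisfies $\|\bar u-u^\dagger\|_r>\delta$.*
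2. *Suppose that $d>0$ and that $u^\dagger$ is not constant. Then the same holds for $\alpha=0$ and all $\tau\ge0$.*

*Proof.* Subtracting an affine function, we may assume $\Phi\ge\Phi(1)=0$. Then $\int\Phi(u^\dagger)>0$. Fix $0<\theta\le1/12$ so small that

$$\max_{|t-1|\le2\theta}\Phi(t)\le\tfrac12\int\Phi(u^\dagger),$$

and, for statement 1, so that $\int M(u^\dagger)\le1-9\theta$. We will choose a small $\eta$, then a smaller $\delta$, both independent of $\varepsilon$, and finally a large power of two $K_0$. The constants $c,C$ do not depend on $\theta,\eta,\delta,K_0$.

a) *The noise.* Let $V_K$ be the part of $V$ with frequencies $|k|\le K$, and put $\sigma_K=\varepsilon K^{d/2}$. For powers of two $K\le N/2$ let

$$X_K=(-\Delta)^{-1}(V-V_K),\qquad s_K^2=\mathbb EX_K(0)^2,\qquad\Lambda_K=\mathbb E|\nabla X_K(0)|^2 .$$

By (2.1) and $d>0$, the variance of $V_K(0)$ is comparable to $\sigma_K^2$. The frequencies $K<|k|\le2K$ contribute amounts comparable to $K^{-4}\sigma_K^2$ and $K^{-2}\sigma_K^2$ to $s_K^2$ and $\Lambda_K$, respectively. Moreover $s_K^2\le CK^{-2}\Lambda_K$. Hence

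$$\sigma_Ks_K\le C\Lambda_K,\qquad s_{K/2}\le Cs_K.\tag{3.1}$$

If $d\ge2$, then $\Lambda_K\to\infty$ as $N\to\infty$ for fixed $K$ and $\varepsilon$.

Let $r'$ be the exponent conjugate to $r$, and let $t=\max(4,2r')$. Consider the event on which, for all powers of two $K\in[K_0,N/2]$,

$$\|X_K\|_4\le Cs_K,\qquad\|\nabla X_K\|_t^2\le C\Lambda_K,\qquad\|\nabla X_K\|^2\ge(1-\theta)\Lambda_K,$$

$$\int M(u^\dagger)|\nabla X_K|^2\le\Big(\int M(u^\dagger)+\theta\Big)\Lambda_K,$$

and on which, for these $K$ and for $K=N$,

$$\|V_K\|_t\le C\sigma_K,\qquad|\langle V_K,u^\dagger\rangle|\le\delta\sigma_K .$$

After normalization to unit variance, each of the fields $V_K$, $X_K$, $\partial_iX_K$ has $\max\hat\varrho\le CK^{-d}$. Also $\langle V_K,u^\dagger\rangle$ has variance at most $C\varepsilon^2$. By Lemma 3.1, Chebyshev's inequality, and summation over $K$, the event has probability at least $1-C_{\theta,\delta}K_0^{-d/2}$.

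It therefore suffices to reach a contradiction, for each large $K_0$ and all sufficiently large $N$, from the following assumption: the event occurs, and for some $\alpha,\tau$ a solution satisfies $\|\bar u-u^\dagger\|_r\le\delta$. Under this assumption,

$$|\langle V_K,\bar u\rangle|\le C\delta\sigma_K.\tag{3.2}$$

b) *Removing the entropy.* The supporting lines of $\Phi$ at the values of $u^\dagger$ have bounded slopes. Thus $\int\Phi(\bar u)\ge\int\Phi(u^\dagger)-C\delta\ge\frac12\int\Phi(u^\dagger)$ for small $\delta$. Put $G(u)=\alpha\mathcal I(u)-\langle V,u\rangle$. By (2.2) and the choice of $\theta$,

$$G(\bar u)\le G(w)+C_0\quad\text{for every density }w\text{ with }|w-1|\le2\theta,\tag{3.3}$$

where $C_0$ bounds $\frac12\|A(w-u^\dagger)\|^2$. We take $K_0$ so large that $C_0\le\delta\sigma_{K_0}$.

c) *A competitor.* Let $K\in[K_0,N/2]$ be a power of two, and let $a\ge\alpha$ satisfy $s_K\le\eta a$. Let $T$ be $X_K/2a$ truncated at $\pm\theta$, and put $w=1+T-\int T$. Let $E=\{|X_K|<2a\theta\}$. By (2.3) we have $M(w)\ge1-2\theta$, so

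$$a\,\mathcal I(w)-\int\nabla X_K\cdot\nabla w\le-\frac{1-4\theta}{4a}\int_E|\nabla X_K|^2 .$$

The complement of $E$ has measure at most $C\eta^2/\theta^2$. By the Cauchy–Schwarz inequality it carries at most $C\eta\Lambda_K/\theta$ of the integral of $|\nabla X_K|^2$.

Next, $V_K$ is orthogonal to $X_K$ and to the constants, and $|T-X_K/2a|\le X_K^2/(4a^2\theta)$. With (3.1) this gives

$$|\langle V_K,w\rangle|\le\frac{C\sigma_Ks_K^2}{a^2\theta}\le\frac{C\eta}{\theta}\,\frac{\Lambda_K}a .$$

Choosing $\eta=c\theta^2$ with $c$ small, we obtain

$$G(w)\le-(1-6\theta)\frac{\Lambda_K}{4a}.\tag{3.4}$$

d) *Small $\alpha$.* Call a power of two $K\in[K_0,N/2]$ *admissible* if $s_K\le\eta\alpha$. Suppose that no $K$ is admissible. Take $K\in(N/4,N/2]$ and $a=s_K/\eta>\alpha$. By (3.1)–(3.4),

$$-C\delta\sigma_N\le G(\bar u)\le C_0-\frac{\eta\Lambda_K}{8s_K}\le(\delta-c\eta)\sigma_N .$$

This is impossible if $\delta$ is a small enough multiple of $\eta$. Since no $K$ is admissible when $\alpha=0$, statement 2 is proved.

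e) *The remaining $\alpha$.* Let $K$ be the smallest admissible number. The supporting lines of $M$ give $M(\bar u)\le M(u^\dagger)+C|\bar u-u^\dagger|$. For small $\delta$, Hölder's inequality therefore yields $\int M(\bar u)|\nabla X_K|^2\le(1-7\theta)\Lambda_K$. By Young's inequality and (3.2), for every $a>0$,

$$\langle V,\bar u\rangle\le a\,\mathcal I(\bar u)+(1-7\theta)\frac{\Lambda_K}{4a}+C\delta\sigma_K.\tag{3.5}$$

We take $a=\alpha$ in (3.4) and (3.5) and insert both into (3.3). The result is

$$\theta\Lambda_K/\alpha\le C\delta\sigma_K.\tag{3.6}$$

If $K>K_0$, then $\eta\alpha<s_{K/2}\le Cs_K$, and (3.1) gives $\Lambda_K/\alpha\ge c\eta\sigma_K$. This contradicts (3.6) if $\delta$ is a small enough multiple of $\theta\eta$.

So $K=K_0$, and (3.6) gives $\alpha\ge c\theta\Lambda_{K_0}/\sigma_{K_0}$. Now use (3.5) with $a=\alpha/2$, (3.3) with $w=1$, and (3.6). They give $\alpha\mathcal I(\bar u)\le C\sigma_{K_0}/\theta$. By Poincaré's inequality,

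$$\|\bar u-1\|_1^2\le C\,\mathcal I(\bar u)\le\frac{C\sigma_{K_0}^2}{\theta^2\Lambda_{K_0}}\longrightarrow0\qquad(N\to\infty).$$

This is impossible for large $N$ if $\delta<\frac12\|u^\dagger-1\|_1$. □

*Remarks.* 1) The conclusion is simultaneous in $\alpha$ and $\tau$. It thus covers all data dependent choices of these constants, and even choices which use $u^\dagger$.

2) If $M$ is strictly concave, every nonconstant density has $\int M(u^\dagger)<1$.

## 4. Removing the fine scale noise.

In this section and the next we take $\tau=0$ and

$$\ell=\varepsilon^{2/(2+2\beta+n)},\qquad\alpha=\ell^{2+2\beta}.\tag{4.1}$$

Then $\varepsilon^2\ell^{-n}=\alpha$ and $\varepsilon/\alpha=\ell^{d/2-1}$. Let $Q$ be the projection onto the frequencies $|k|>1/\ell$, and put $f=(\varepsilon/\alpha)A^*Q\xi$.

Throughout this section $2\le d<4$, and $M(t)=1-b+bt$ with $0\le b\le1$. We absorb $f$ by means of the solution of

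$$-2\Delta\tilde W-b|\nabla\tilde W|^2+\ell^{-2}\tilde W=f\quad\text{on }\Omega.\tag{4.2}$$

For $b=0$ the equation is linear. For $b>0$ the function $v=e^{b\tilde W/2}$ must solve $-4\Delta v+2\ell^{-2}v\log v=bfv$, which has ordered positive constant sub- and supersolutions. So (4.2) has a smooth solution, and it is unique by the maximum principle. The linearization of (4.2) is invertible, so $\tilde W$ depends smoothly on $\xi\in H_N$. We put

$$W=\tilde W-\int\tilde W,\qquad\omega=\frac{e^{bW}-1}b\quad(\omega=W\text{ if }b=0).$$

The law of $W$ is translation invariant. We shall never need to estimate $\int\tilde W$, which accounts for the shift of the energy.

PROPOSITION 4.1. *Let $0<\delta\le1/4$, and let $\mathcal G$ be the event $\{\|W\|_\infty\le\delta\}$. For all sufficiently small $\ell$, uniformly in $N$, we have $\mathbb P(\mathcal G^c)\le e^{-c\delta^2/\ell^2}$ and*

$$\mathbb E\big[1_{\mathcal G}|W(x)|^t\big]\le C_t\ell^t\quad(t\ge2),\qquad\mathbb E\big[1_{\mathcal G}|\hat\omega(k)|^2\big]\le C\ell^{n+2}\quad(k\ne0).\tag{4.3}$$

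*Proof.* a) *Sensitivity.* Fix $\xi$ with $\|W\|_\infty\le1$. Let $\varphi$ be the derivative of $\tilde W$ in the direction of a unit vector $g\in H_N$. With $\rho=e^{bW}\in[e^{-1},e]$ we have

$$-2\operatorname{div}(\rho\nabla\varphi)+\ell^{-2}\rho\varphi=\rho h,\qquad h=\ell^{d/2-1}A^*Qg.\tag{4.4}$$

Let $s=2n/d$. Then $s\ge2$, and $s>n/2$ because $d<4$. The embedding $W^{\beta,2}\subset\mathcal L^s$ gives $\|h\|_s\le C\ell^{d/2-1}$, and (2.1) gives $\|h\|\le C\ell^{n/2-1}$. Testing (4.4) with $|\varphi|^{s-2}\varphi$ and with $\varphi$, we obtain

$$\|\varphi\|_s\le C\ell^2\|h\|_s\le C\ell^{1+d/2},\qquad\|\varphi\|\le C\ell^{1+n/2}.\tag{4.5}$$

We now use the De Giorgi–Nash estimate [8, Thm. 8.24]. For a uniformly elliptic equation in divergence form with bounded coefficients on a ball of radius $2$, it bounds a Hölder norm of the solution on the concentric unit ball by the $\mathcal L^2$ norm of the solution and the $\mathcal L^s$ norm of the right-hand side, provided $s>n/2$. Apply it to (4.4) rescaled from balls of radius $2\ell$. For some $\nu\in(0,1/2]$ depending only on $n$ and $\beta$, the Hölder seminorm $[\varphi]_\nu$ satisfies

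$$\|\varphi\|_\infty+\ell^\nu[\varphi]_\nu\le C\ell^{-n/s}\big(\|\varphi\|_s+\ell^2\|h\|_s\big)\le C\ell.\tag{4.6}$$

In particular $[\varphi]_\nu\le C\ell^{1/2}$.

b) *A continuity argument.* Fix $t>2n/\nu$, and define a seminorm by

$$\|v\|_*^t=C_1\iint\frac{|v(x)-v(y)|^t}{|x-y|^{n+t\nu/2}}\,dx\,dy .$$

By the fractional Morrey inequality we may choose $C_1$ so that $\|v\|_\infty\le\|v\|_*$ whenever $\int v=0$. Also $\|v\|_*\le C[v]_\nu$. Put $Z=\min(\|W\|_*,1)$. Step a) applies wherever $Z<1$. Hence $|DZ|\le C\ell^{1/2}$ almost everywhere, and $\operatorname{Var}Z\le C\ell$ by (2.4).

For $x,y\in\Omega$ let $X=(1-Z)(W(x)-W(y))$. Since $Z$ is unchanged by translations of $W$, we have $\mathbb EX=0$. By (4.6),

$$|DX|\le C\ell^{1/2}\big(|x-y|^\nu+1_{\{Z<1\}}|W(x)-W(y)|\big).$$

Apply (2.4), divide by $|x-y|^{n+t\nu/2}$, and integrate over $x$ and $y$. This gives $\mathbb E[(1-Z)^tZ^t]\le C\ell^{t/2}$. Therefore

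$$\mathbb EZ\,(1-\mathbb EZ)=\mathbb E[Z(1-Z)]+\operatorname{Var}Z\le C\ell^{1/2}.\tag{4.7}$$

The same inequality, with the same constant, holds when $f$ is replaced by $\lambda f$, $0\le\lambda\le1$. The number $\mathbb EZ$ is continuous in $\lambda$ and vanishes at $\lambda=0$. For small $\ell$, (4.7) prevents it from taking the value $1/2$. Consequently $\mathbb EZ\le C\ell^{1/2}$ at $\lambda=1$.

c) *Conclusion.* Let $Z'=\min(\|W\|_\infty,1)\le Z$. For small $\ell$ we have $\mathbb EZ'\le\delta/2$, and $|DZ'|\le C\ell$ by (4.6). The bound on $\mathbb P(\mathcal G^c)$ follows from (2.5).

Let $\chi=\min\{1,(1-Z')/(1-\delta)\}$. Then $\chi=1$ on $\mathcal G$, $\chi=0$ where $\|W\|_\infty\ge1$, and $|D\chi|\le C\ell\,1_{\mathcal G^c}$ almost everywhere. Translation invariance gives $\mathbb E[\chi W(x)]=\mathbb E[\chi\int W]=0$. As $|D(\chi W(x))|\le C\ell$, the first estimate in (4.3) follows from (2.4).

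Likewise $\mathbb E[\chi\hat\omega(k)]=0$ for $k\ne0$. The directional derivative of $\omega$ is $\rho(\varphi-\int\varphi)$, so (4.5) gives $|D(\chi\hat\omega(k))|\le C\ell^{1+n/2}+C\,1_{\mathcal G^c}$. The second estimate follows from (2.4) and the bound on $\mathbb P(\mathcal G^c)$. □

The next identity is where we use that $M$ is affine. We extend $M$ affinely to $\mathbb R$.

LEMMA 4.2. *For a density $u$ with $\mathcal I(u)<\infty$, define $z$ by $u=z+M(z)\omega$. Then $M(u)=e^{bW}M(z)$ and*

$$\mathcal R(u):=\int\frac{|\nabla u-M(u)\nabla W|^2}{M(u)}=\int e^{bW}\frac{|\nabla z|^2}{M(z)}.\tag{4.8}$$

*Moreover, with $U=\ell^{-2}W$ and a constant independent of $u$,*

$$\mathcal I(u)-\langle f,u\rangle=\mathcal R(u)-\langle U,u\rangle+\text{const}.\tag{4.9}$$

*Proof.* We have $z=e^{-bW}(u-(1-b)\omega)$ and $M(u)=(1+b\omega)M(z)=e^{bW}M(z)$. Differentiation gives $\nabla u=e^{bW}\nabla z+M(u)\nabla W$, which proves (4.8). Expanding the square and integrating by parts,

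$$\mathcal R(u)=\mathcal I(u)+\int u\,\big(2\Delta W+b|\nabla W|^2\big)+(1-b)\int|\nabla W|^2 .$$

Now use (4.2) and $\int u=1$. □

## 5. Error estimates.

We keep the choice (4.1) and treat two cases together:

(R) $d<2$, and $M$ is any concave mobility;

(S) $2\le d<4$, and $M$ is affine.

For $L\ge2$, let $\mathcal U_L$ be the set of densities $u$ with

$$\mathcal I(u)\le L,\qquad\|u\|\le L,\qquad M(u)\le Lu .$$

Every smooth positive density belongs to some $\mathcal U_L$. For Fisher information the third condition is void, so the images may vanish on large sets. If in addition $n\le4$, the second condition follows from the first after enlarging $L$.

In case (S) we use the notation of section 4 with $\delta=1/(4L)$. In case (R) we put $W=\omega=0$, $z=u$, $\mathcal R=\mathcal I$, $U=f$, and let $\mathcal G$ be the sure event. Then (4.8) and (4.9) hold in both cases. On $\mathcal G$ we have

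$$|\omega|\le2|W|\le\tfrac12,\qquad z\ge-1,\qquad M(z)\le2+z,\qquad\|z\|_1\le C.\tag{5.1}$$

Fix a real even function $\psi\in\mathcal C_c^\infty((-1,1)^n)$ which equals $1$ near the origin. Let $S_w$ be the Fourier multiplier with symbol $\psi(wk)$. It is the convolution over $\mathbb R^n$ with $K_w=w^{-n}K(\cdot/w)$, where $K$ is a Schwartz function of integral one.

PROPOSITION 5.1. *Assume* (R) *or* (S). *Let $u^\dagger\in\mathcal U_L$, let $\ell$ be small, and let $N\ge1/\ell$. There is a random variable $\Xi\ge0$ with $\mathbb E[1_{\mathcal G}\Xi]\le C$ such that, on $\mathcal G$, every solution of* (P) *satisfies*

$$\|A(\bar u-u^\dagger)\|^2+\alpha\,\mathcal R(\bar u)\le\alpha\,\Xi .$$

*Proof.* a) *Splitting the noise.* Write $U=U_0+U_1$, with $U_0=0$ in case (R) and $U_0=S_\ell U$ in case (S). Since $N\ge1/\ell$, we may define $\zeta=\varepsilon(1-Q)\xi+\alpha(A^*)^{-1}U_0\in H_N$. By (2.2) and (4.9),

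$$F(u)=\tfrac12\|A(u-u^\dagger)\|^2-\langle\zeta,A(u-u^\dagger)\rangle+\alpha\mathcal R(u)-\alpha\langle U_1,u\rangle+\text{const}.\tag{5.2}$$

By (2.1) and (4.3),

$$\mathbb E\big[1_{\mathcal G}\|\zeta\|^2\big]\le C\varepsilon^2\ell^{-n}+C\alpha^2\ell^{-2\beta-2}\le C\alpha.\tag{5.3}$$

Put $B=\nabla(-\Delta)^{-1}U_1$ and $H=|B|^2+|U_1W|$. We claim that

$$\mathbb E\big[1_{\mathcal G}\|H\|_n^2\big]\le C.\tag{5.4}$$

In case (R), $B(x)$ is Gaussian with $\mathbb E|B(x)|^2\le C\ell^{d-2}\sum_{|k|>1/\ell}|k|^{-2-2\beta}\le C$. In case (S), the Mikhlin multiplier theorem gives $\|B\|_{2n}\le C\ell\|U\|_{2n}$ and $\|U_1\|_{2n}\le C\|U\|_{2n}$. Thus $\|H\|_n\le C\ell^{-2}\|W\|_{2n}^2$, and (4.3) applies.

b) *The term $U_1$.* Let $u$ be a density with $\mathcal I(u)<\infty$. On $\mathcal G$,

$$|\langle U_1,u\rangle|\le\int|B||\nabla z|+\int M(z)|U_1\omega|\le\tfrac14\mathcal R(u)+C\int M(z)H .$$

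By (4.8) and (5.1) we have $\|\nabla z\|_1\le C\mathcal R(u)^{1/2}$. The embedding $W^{1,1}\subset\mathcal L^{n/(n-1)}$ then gives $\|M(z)\|_{n/(n-1)}\le C(1+\mathcal R(u)^{1/2})$. By the inequalities of Hölder and Young,

$$|\langle U_1,u\rangle|\le\tfrac12\mathcal R(u)+C\big(1+\|H\|_n^2\big).\tag{5.5}$$

c) *A competitor.* On $\mathcal G$ we construct a density $w$ with

$$\mathcal R(w)\le C,\qquad\mathbb E\big[1_{\mathcal G}\|A(w-u^\dagger)\|^2\big]\le C\alpha.\tag{5.6}$$

In case (R) take $w=u^\dagger$. In case (S) let $\mu=M(u^\dagger)$, so that $\int\mu=1$ and $\|\mu\|\le1+L$. Put

$$w=u^\dagger+\mu\,\frac{\omega-\bar\omega}{1+b\bar\omega},\qquad\bar\omega=\int\mu\,\omega .$$

Then $\int w=1$. The fraction is at most $4\delta=1/L$ in absolute value, so $w\ge0$. With $\rho=e^{bW}/(1+b\bar\omega)$ we have $M(w)=\rho\mu$ and $\nabla w-M(w)\nabla W=\rho\nabla u^\dagger$. Therefore $\mathcal R(w)\le C\mathcal I(u^\dagger)\le C$.

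Let $\|v\|_{(\beta)}^2=\sum_k(1+|k|)^{-2\beta}|\hat v(k)|^2$ and $v=\mu(\omega-\int\omega)$. Since $\mu(\omega-\bar\omega)=v-\hat v(0)\mu$, we have $\|A(w-u^\dagger)\|\le C\|v\|_{(\beta)}$. By translation invariance, the variables $1_{\mathcal G}\hat\omega(k)$, $k\ne0$, are orthogonal. By (4.3), their second moments $\Sigma_k$ satisfy $\Sigma_k\le C\ell^{n+2}$ and $\sum_k\Sigma_k\le C\ell^2$. Separating the terms with $|j+k|\le1/\ell$ from the others, and using $d>0$, we find

$$\mathbb E\big[1_{\mathcal G}\|v\|_{(\beta)}^2\big]=\sum_j|\hat\mu(j)|^2\sum_{k\ne0}\frac{\Sigma_k}{(1+|j+k|)^{2\beta}}\le C\big(\ell^{n+2}\ell^{-d}+\ell^{2\beta}\ell^2\big)\le C\alpha .$$

This proves (5.6).

d) *Comparison.* The inequality $F(\bar u)\le F(w)$, together with (5.2) and (5.5), gives on $\mathcal G$

$$\|A(\bar u-u^\dagger)\|^2+\alpha\mathcal R(\bar u)\le C\Big(\|A(w-u^\dagger)\|^2+\|\zeta\|^2+\alpha\big(1+\mathcal R(w)+\|H\|_n^2\big)\Big).$$

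The assertion follows from (5.3), (5.4), and (5.6). □

It remains to pass from the blurred error to the error itself. Put

$$\gamma=\frac\beta{1+\beta},\qquad p=2-\gamma\in(1,2],\qquad\mathcal D(u,u')=\int_\Omega\frac{(u-u')^2}{(u+u')^\gamma}\,dx .$$

For $\beta=0$ the loss $\mathcal D$ is the squared $\mathcal L^2$ distance. For $\beta>0$ it gives additional weight to errors in dark regions. Hölder's inequality gives

$$\|u-u'\|_p^2\le\mathcal D(u,u')\,\|u+u'\|_p^\gamma.\tag{5.7}$$

Fix $t>p$, with $t<n/(n-2)$ if $n\ge3$. This is possible precisely when $d<4$. Put

$$t^*=\frac{2t}{t-p},\qquad\kappa=1+\frac1{(1+\beta)(t-p)} .$$

For $n\le2$ the exponent $\kappa$ may be taken as close to $1$ as we wish. In the following lemma the smoothing scale is chosen pointwise, as in Hedberg [13].

LEMMA 5.2. *Let $d<4$, $0<\ell\le1$, and $N\ge\ell^{-\kappa}$. Let $u,z,u'\ge0$, and suppose that $|u-z|\le\rho z$ for a function $0\le\rho\le1/2$. Assume*

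$$\|\sqrt z\|_{W^{1,2}}+\|\sqrt{u'}\|_{W^{1,2}}\le\Lambda,\qquad\|\rho\|_{t^*}\le\Lambda\ell,\qquad\|A(u-u')\|\le\Lambda\ell^{1+\beta}.$$

*Then $\mathcal D(u,u')+\|u-u'\|_p^2\le C\ell^2$, where $C$ depends on $\Lambda$.*

*Proof.* a) Let $a=z+u'$ and $h=u-u'$. Then $a$ is comparable to $u+u'$, we have $|h|\le2a$, and $\|a\|_t\le C$ by the Sobolev embedding.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Fix $s\in(1,2)$ with $s\ge2n/(n+2)$, and put

$$g=\big(\mathcal M(|\nabla\sqrt z|^s+|\nabla\sqrt{u'}|^s)\big)^{1/s}.$$

Then $\|g\|\le C$. Let $v$ be $\sqrt z$ or $\sqrt{u'}$. The Sobolev–Poincaré inequality, applied on a sequence of balls shrinking to a Lebesgue point $x$, shows that the mean of $|v-v(x)|^2$ over the ball of radius $R$ about $x$ is at most $CR^2g(x)^2$. Summing over dyadic annuli gives

$$\int|K_w(x-y)|\,|v(y)-v(x)|^2dy\le Cw^2g(x)^2\qquad(w>0).$$

It follows that $|v^2-S_w(v^2)|\le C(w\sqrt a\,g+w^2g^2)$. Using $z(y)\le2z(x)+2|\sqrt{z(y)}-\sqrt{z(x)}|^2$, we also get

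$$|u-z|+|S_w(u-z)|\le C\big(a\,\mathcal M\rho+w^2g^2\big).$$

Since $|h|\le2a$ and $\min(a,w^2g^2)\le w\sqrt a\,g$, we conclude that for almost every $x$ and all $w>0$,

$$|h|\le|S_wh|+C\big(w\sqrt a\,g+a\,\mathcal M\rho\big).\tag{5.8}$$

b) Where $a(x)>0$, let $w=w(x)$ be the integer power of two with $w\le\ell a^{-1/(2+2\beta)}<2w$. Then $w^2a^{1-\gamma}\le\ell^2$ and $a^{-\gamma}\le C(w/\ell)^{2\beta}$. On the set where $1/N\le w\le1$, (5.8) gives

$$a^{-\gamma}h^2\le C\Big(\ell^{-2\beta}\sup_w w^{2\beta}|S_wh|^2+\ell^2g^2+a^p(\mathcal M\rho)^2\Big),\tag{5.9}$$

the supremum being taken over the powers of two in $[1/N,1]$.

For these $w$, the function $S_wh$ depends only on the projection $h_N$ of $h$ onto $H_N$. If $\beta>0$, we bound the supremum by the sum and use $\sum_ww^{2\beta}\psi(wk)^2\le C(1+|k|)^{-2\beta}$. If $\beta=0$, we bound it by $C(\mathcal Mh_N)^2$. In both cases its integral is at most $C\|Ah\|^2$. Further, $\int a^p(\mathcal M\rho)^2\le C\|a\|_t^p\|\rho\|_{t^*}^2$. So the right-hand side of (5.9) has integral at most $C\ell^2$.

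c) Elsewhere we use $a^{-\gamma}h^2\le4a^p$. Where $w>1$ we have $a<\ell^{2+2\beta}$, and so $a^p\le\ell^2$. Where $w<1/N$ we have $a>(\ell N/2)^{2+2\beta}$. The integral of $a^p$ over that set is at most

$$\|a\|_t^t\,(\ell N/2)^{-(2+2\beta)(t-p)}\le C\ell^2$$

by the choice of $\kappa$. Thus $\mathcal D(u,u')\le C\ell^2$, and (5.7) completes the proof. □

THEOREM 5.3. *Assume* (R) *or* (S), *take $\tau=0$, and choose $\alpha$ by* (4.1). *For $L\ge2$ and $0<\eta<1$ there are $C$ and $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $N\ge\ell^{-\kappa}$, and $u^\dagger\in\mathcal U_L$, then with probability at least $1-\eta$ every solution of* (P) *satisfies*

$$\|\bar u-u^\dagger\|_p\le C\,\varepsilon^{2/(2+2\beta+n)}.$$

*For the Fisher information, the same bound holds for $\mathcal D(\bar u,u^\dagger)^{1/2}$.*

*Proof.* By Propositions 4.1 and 5.1 and Markov's inequality, with probability at least $1-\eta$ the event $\mathcal G$ occurs, $\Xi\le C$, and $\|\omega\|_{t^*}\le C\ell$. Let $z$ be associated with $\bar u$. Then

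$$\|A(\bar u-u^\dagger)\|\le C\ell^{1+\beta},\qquad\int\frac{|\nabla z|^2}{M(z)}\le C,\qquad|\bar u-z|=|\omega|M(z).$$

For the Fisher information, apply Lemma 5.2 to $\bar u$, $z$, $u^\dagger$ with $\rho=|\omega|$. For any other mobility, apply it to $2+\bar u$, $2+z$, $2+u^\dagger$. Its hypotheses hold by (2.3) and (5.1). □

We can now state the characterization. Call $\mathcal I_M$ *stable under refinement* if $\alpha$ and $\tau$ can be chosen as functions of $(\varepsilon,N,Y)$, together with a solution $\bar u$ of (P), in such a way that

$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \mathbb P\big(\|\bar u-u^\dagger\|_p>\delta\big)=0$$

for every $\delta>0$ and every smooth positive density $u^\dagger$.

THEOREM 5.4. *Let the mask satisfy* (2.1), *and let $M$ be a concave mobility. If $d<2$, then $\mathcal I_M$ is stable under refinement. If $2\le d<4$, then $\mathcal I_M$ is stable under refinement if and only if it is a positive multiple of*

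$$\int_\Omega|\nabla u|^2\,dx\qquad\text{or of}\qquad\int_\Omega\frac{|\nabla u|^2}{u+c}\,dx\quad\text{for some }c\ge0 .$$

*Proof.* The listed indices are those with affine mobility. Stability in cases (R) and (S) follows from Theorem 5.3.

If $M$ is not affine, some chord of its graph, with endpoints $t_0<1<t_1$, lies strictly below $M(1)=1$ at the point $1$. A density taking only the values $t_0$ and $t_1$ then has $\int M(u)<1$, and so has a slight mollification of it. For $d\ge2$, Theorem 3.2 with $r=p$ excludes stability. □

*Remarks.* 1) For $2\le d<4$, Fisher information is the only stable index (1.3) whose mobility vanishes at zero.

2) In the penalty program $(\mathrm P_p)$ of [19], the constant in front of the residual equals $1/(m\alpha)$. So (4.1) supplies a default value for it which is optimal in order and depends only on $m$, $\sigma$, $n$, and $\beta$.

3) For $n\le2$, Theorem 5.3 also covers the regime in which $\sigma$ is fixed and $m\to\infty$, because $\kappa$ may be chosen close to $1$.

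## 6. Comparison with other filters.

A standard argument shows that the rate in Theorem 5.3 cannot be improved, even in $\mathcal L^1$.

PROPOSITION 6.1. *Let $L\ge2$. For small $\varepsilon$, every $N$, and every estimator $T$, there is $u^\dagger\in\mathcal U_L$ with $\mathbb P(\|T(Y)-u^\dagger\|_1\ge c\ell)\ge1/2$.*

*Proof.* Let $J=\lceil1/\ell\rceil$. Let $\varphi=\Delta^j\varphi_0$, where $0\ne\varphi_0\in\mathcal C_c^\infty((0,1)^n)$ and $2j>\beta$. For $\vartheta\in\{0,1\}^{J^n}$ put

$$u_\vartheta(x)=1+\frac\lambda J\sum_{i\in\{0,\dots,J-1\}^n}\vartheta_i\,\varphi(Jx-i).$$

For small fixed $\lambda>0$ these functions belong to $\mathcal U_L$. The norm of $u_\vartheta-1$ is at most $C\lambda\ell$ in $\mathcal L^2$ and at most $C\lambda\ell^{1+2j}$ in $W^{-2j,2}$. By interpolation, $\|A(u_\vartheta-1)\|\le C\lambda\ell^{1+\beta}$. The Kullback–Leibler divergences between the corresponding laws of $Y$ are therefore at most $C\lambda^2J^n$.

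The Varshamov–Gilbert lemma provides at least $2^{J^n/8}$ of these images with mutual $\mathcal L^1$ distances at least $c\lambda\ell$. For small $\lambda$, Fano's inequality gives the assertion; see [21, Chap. 2]. □

By a *linear filter* we mean any affine map $T(Y)=T_0+\Gamma Y$ from $H_N$ to $\mathcal L^2(\Omega)$. It may depend on $\varepsilon$, $N$, $q$, and $L$. This includes Wiener filters and unconstrained Tikhonov filters of every order with nonrandom parameters. Negative values are clipped, so the restoration is $T_+=\max(T,0)$.

THEOREM 6.2. *Let $M(t)=t$, $L\ge16\pi^2$, and $\varepsilon\le1$. Suppose that a linear filter and a number $\rho>0$ satisfy $\mathbb P\big(\mathcal D(T_+(Y),u^\dagger)\le\rho^2\big)\ge3/4$ for all $u^\dagger\in\mathcal U_L$. Then*

$$\rho\ge c\,\varepsilon^{2/(4/p+2\beta+n)} .$$

*If $n=3$ and $\beta=0$, then moreover $\rho\ge c\,\varepsilon^{1/4}$.*

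*Proof.* We may assume that $\rho$ is small. For the image $u$ we have $T(Y)=m_u+\varepsilon\Gamma\xi$, where $m_u=T_0+\Gamma Au$. The variance at $x$ is $s(x)^2=\varepsilon^2\sum_{|k|\le N}|\Gamma e_k(x)|^2$.

a) *The bias.* With positive probability the assumed bound holds for both $\xi$ and $-\xi$. Fix such a $\xi$. At a point where $|m_u-u|>\lambda$ and $u\ge2\lambda$, at least one of the two clipped values differs from $u$ by more than $\lambda$. Hence, for $u\in\mathcal U_L$ and $\lambda>0$,

$$\int_{\{|m_u-u|>\lambda,\ u\ge2\lambda\}}\lambda^2u^{-\gamma}\,dx\le C\rho^2.\tag{6.1}$$

b) *The variance.* Let $u_0=4\sin^2(2\pi x_1)$ for $0\le x_1\le1/2$, and let $u_0=0$ on the other half $\Omega_0$ of the torus. Then $\mathcal I(u_0)=16\pi^2$. By convexity, $u=a+(1-a)u_0$ belongs to $\mathcal U_L$ for $0<a\le1$.

Let $E=\{x\in\Omega_0:s(x)>10a\}$. For $x\in E$ we have $\mathbb P(|T(Y)(x)-a|\le a/2)\le1/25$. By Markov's inequality, with probability at least $23/25$ we have $|T_+(Y)-a|>a/2$ on at least half of $E$. It follows that $|E|a^p\le C\rho^2$. Taking for $a$ a large multiple of $\rho^{2/p}$, we obtain a set $E'$ with

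$$|E'|\ge1/4,\qquad s\le C\rho^{2/p}\ \text{ on }E'.\tag{6.2}$$

c) *Oscillating images.* Let $w=C_1\rho$ with $C_1$ large, and let $K=\lfloor1/(nw)\rfloor$. For $0<|k|\le K$, the images $1$, $1+w\cos(2\pi k\cdot x)$, and $1+w\sin(2\pi k\cdot x)$ belong to $\mathcal U_L$. Apply (6.1) to them with $\lambda=w/8$. This gives $|\Gamma Ae_k-e_k|\le1/2$ outside a set of measure at most $1/8$. Thus $\int_{E'}|\Gamma Ae_k|^2\ge1/32$, and in particular $K\le N$. By (6.2) and (2.1),

$$C\rho^{4/p}\ge\int_{E'}s^2\ge c\,\varepsilon^2\sum_{0<|k|\le K}|q_k|^{-2}\ge c\,\varepsilon^2\rho^{-n-2\beta}.$$

This is the first assertion.

d) *Peaks.* Let $n=3$ and $\beta=0$. Define $h$ by $h^{3/2}=c_1\varepsilon/\rho$. By step c), $h$ is small. Fix $\varphi\in\mathcal C_c^\infty(\mathbb R^3)$ equal to $1$ on the unit ball. Let

$$v_y(x)=\lambda_0h^{-1}\varphi\big((x-y)/h\big)^2,\qquad u_y=1+v_y-\int v_y .$$

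For small fixed $\lambda_0$ we have $u_y\in\mathcal U_L$ and $\|u_y-1\|\le Ch^{1/2}$. If $c_1$ is small, then on $E'$

$$|m_{u_y}-m_1|\le\varepsilon^{-1}s\,\|A(u_y-1)\|\le C\rho h^{1/2}/\varepsilon\le\lambda_0/(8h).$$

By (6.1), $m_1\le2$ on a subset $E''\subset E'$ of measure at least $1/8$. By averaging over $y$, we may assume that $E''$ meets the ball of radius $h$ about $y$ in a set of measure at least $ch^3$. On this set $u_y\ge\lambda_0/h$ and $m_{u_y}<\lambda_0/(2h)$. Now (6.1) with $\lambda=\lambda_0/(2h)$ gives $h\le C\rho^2$, that is, $\varepsilon\le C\rho^4$. □

*Remark.* For $\beta>0$ we have $4/p>2$. So if $d<4$ and $N\ge\ell^{-\kappa}$, every linear filter loses a power of $\varepsilon$ against Fisher restoration in the loss $\mathcal D$. For denoising in three dimensions the comparison is in the ordinary $\mathcal L^2$ norm: Fisher restoration has worst case error of order $\varepsilon^{2/5}$, while no linear filter does better than $\varepsilon^{1/4}$. In that problem, by Theorem 3.2, neither an entropy nor an index (1.3) with nonaffine mobility is consistent under refinement.
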